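\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{The $K$-SAT problem with large number of clauses:\\
the first correction to the Parisi energy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we determine the third term of the expansion of the ground
state energy of random $K$-SAT at large clause density $\alpha$. For every
$K\ge2$ we prove that, in the thermodynamic limit, the minimal number of
violated clauses per variable is
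$2^{-K}\alpha-P_K\sqrt\alpha+B_K+O(\alpha^{-c})$ for some $c>0$. Here $P_K$
is the Parisi constant of the associated Gaussian spin glass, and $B_K>0$ is
an explicit quadratic functional of its zero temperature order parameter.
The expansion is proved for a general class of Boolean problems, with
independent clauses, bounded non-affine costs and random signs, uniformly on
bounded intervals of the reduced temperature including zero. For the diluted
$\pm J$ spin glass the constant vanishes and the error is
$O(\alpha^{-1/10})$. For $3$-SAT we show that
$\frac23P_3^2\le B_3\le\frac87P_3^2$.
\end{abstract}

\section{Introduction}

An instance of a constraint satisfaction problem consists of $N$ variables
and a list of conditions on them. When the conditions are too many to be met
together, one asks how many of them must be violated. In random $K$-SAT the
variables are Boolean, and there are about $\alpha N$ clauses, each
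forbidding one assignment of $K$ randomly chosen variables. The number of
violated clauses is the Hamiltonian of a diluted spin glass \cite{MZ}, and
the quantity to be computed is its ground state energy density
$u_0(\alpha)$.

The limit defining $u_0$ exists \cite{BGT}, and it has recently been
expressed by the M\'ezard--Parisi variational formula \cite{PanMP,PanMP0}.
The order parameter of that formula is a hierarchy of distributions of
distributions. A much simpler description, by one monotone function, becomes
available deep in the unsatisfiable phase. There the best assignment improves
on a random one by an amount of order $\sqrt\alpha$ per variable
\cite{CGHS}, and Leuzzi and Parisi \cite{LP} predicted that
\begin{equation}\label{two}
u_0(\alpha)\simeq 2^{-K}\alpha-P_K\sqrt\alpha ,
\end{equation}
where $P_K$ is the ground state energy of a fully connected Gaussian model.

Crisanti, Leuzzi and Parisi \cite{CLP} solved this model numerically for
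$K=3$, with infinitely many steps of replica symmetry breaking (RSB). They
found that the right side of (\ref{two}) vanishes at $\alpha\simeq7.11$, well
above the numerical satisfiability threshold $\alpha_c\simeq4.27$. They
called for further terms of the expansion, and left open both the size and
the sign of the next one.

Formula (\ref{two}) was proved by Panchenko \cite{Pan18}, with an error
$O(\alpha^{1/3})$. The proof uses the comparison of diluted and Gaussian
models due to Guerra and Toninelli \cite{GT}, which has also been applied to
graph cuts \cite{DMS} and to general constraints \cite{Sen,JMSS}. In these
works the bound on the error in the ground state energy diverges with
$\alpha$, so that the next term cannot be seen.

The difficulty lies in the zero temperature limit. It is known from the
replica treatment of the diluted $\pm J$ spin glass with large connectivity
$z$. With finitely many RSB steps the coefficient of the relative correction
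$1/z$ diverges as the temperature goes to zero, and an anomalous correction
$1/\sqrt z$ appears in the ground state \cite{GD,PT}. In the normalization
of (\ref{two}) this is a term of order one. The replica calculation of
Boschi and Parisi \cite{BP} indicates that the divergence cancels in the
$\infty$-RSB solution. Thus the term of order one cannot be obtained simply
by expanding at a fixed temperature.

In this paper we prove that the term following (\ref{two}) is a positive
constant, we give its closed form, and we bound the remainder by a negative
power of $\alpha$. The result holds for independent clauses with any bounded
non-affine cost and random signs. For the $\pm J$ model with Poisson
connectivity it shows that the anomalous correction is absent.

The proof works at a reduced temperature $T=\alpha^{-1/5}$ and has three
ingredients. First, the Ghirlanda--Guerra identities turn the third thermal
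cumulant of a clause into a quadratic form in the overlap distribution.
Second, this distribution nearly minimizes the Parisi functional, and we show
that such near minimizers are close to the minimizer, with an estimate
uniform in $T$. Third, the stability condition of the Parisi solution makes
its entropy $O(T^2)$, which allows us to reach $T=0$ by convexity.

Section \ref{model} defines the model and states the result for $K$-SAT. The
general class of models and the cumulant expansion are the subject of Section
\ref{general}. In Section \ref{parisi} we prove the estimates on the Parisi
solution, and in Section \ref{proof} we complete the proof. The consequences
for $3$-SAT are drawn in Section \ref{three}.

\section{The over-constrained $K$-SAT model}\label{model}

Let $K\ge2$ and $\sigma\in\{-1,1\}^N$. A clause is given by $K$ independent
uniform indices $i_j\in\{1,\dots,N\}$ and $K$ independent uniform signs
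$\epsilon_j$. Its cost is
\[
V(\sigma)=\prod_{j=1}^K\frac{1-\epsilon_j\sigma_{i_j}}2 .
\]
The Hamiltonian $\cH$ is the sum of a Poisson$(\alpha N)$ number of
independent costs, and $u_0(\alpha)=\lim_N N^{-1}\E\min_\sigma\cH(\sigma)$.
Taking exactly $\lfloor\alpha N\rfloor$ clauses, or distinct indices in each
clause, changes $O(\sqrt N)$ clauses on average and gives the same limit.

To describe the Gaussian model, let $\xi$ be a polynomial of degree between
$2$ and $K$, with nonnegative coefficients and $\xi(0)=0$. Let $G_N$ be the
centred Gaussian process with covariance $N\xi(R_{12})$, where
$R_{12}=N^{-1}\sum_i\sigma^1_i\sigma^2_i$. Write $\beta=1/T$ and
\[
P(T)=\lim_{N\to\infty}\frac TN\,\E\log\sum_\sigma e^{\beta G_N(\sigma)},
\qquad P(0)=\lim_{T\downarrow0}P(T).
\]
Let $(W_q)_{0\le q\le1}$ be a centred continuous Gaussian martingale with
variance $\xi'(q)$. Its initial value is the random field due to the linear
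part of $\xi$. Put $\phi_T(y)=T\log2\cosh\beta y$ and $\phi_0(y)=|y|$. For
integrable $\gamma\ge0$ the Parisi functional, in the form of \cite{AC15}, is
\begin{equation}\label{PF}
\cP_T(\gamma)=\sup_a\E\Big[\phi_T\Big(W_1+\int_0^1\xi''\gamma\,a_q\,dq\Big)
-\frac12\int_0^1\xi''\gamma\,(a_q^2+q)\,dq\Big].
\end{equation}
The supremum is over progressively measurable $a$ with $|a|\le1$. This
functional is Lipschitz in $\gamma\in L^1$, uniformly in $T$.

For $T>0$ let $\cU_T$ be the set of functions $\gamma(q)=\beta\mu([0,q])$,
with $\mu$ a probability measure on $[0,1]$. The Parisi formula
\cite{Tal,Book} states that $P(T)=\min_{\cU_T}\cP_T$, and the minimizer
$\gamma_T$ is unique \cite{AC15}. We shall see in Corollary \ref{zero} that
$\gamma_T$ converges in $L^1$ as $T\downarrow0$. The limit $\gamma_0$
minimizes $\cP_0$ among nonnegative nondecreasing integrable functions, so it
is the zero temperature order parameter of \cite{AC17,Sellke}.

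\begin{theorem}\label{ksat}
Let $K\ge2$, and let $P_K=P(0)$ and $\gamma_0$ correspond to
$\xi(q)=4^{-K}[(1+q)^K-1]$. There is $c=c(K)>0$ such that, as
$\alpha\to\infty$,
\[
u_0(\alpha)=\frac{\alpha}{2^K}-P_K\sqrt\alpha+B_K+O(\alpha^{-c}),
\]
where
\begin{equation}\label{BK}
B_K=\frac{K(K-1)}{8^K}\iint_{0<q<r<1}
\gamma_0(q)\gamma_0(r)\,(1+2q+r)^{K-2}\,dq\,dr>0 .
\end{equation}
\end{theorem}

\section{The cumulant expansion in a generalized form}\label{general}

\subsection{The class of models}

Let $v:\{-1,1\}^K\to\mathbb R$ be a cost function, possibly random, with
$|v|$ bounded by a constant. A clause now has cost
$V(\sigma)=v(\epsilon_1\sigma_{i_1},\dots,\epsilon_K\sigma_{i_K})$. The
indices and signs are as before, and each clause carries an independent copy
of $v$. Write $v(x)=\sum_S\hat v(S)\prod_{j\in S}x_j$, and define
$\bar v=\E\hat v(\emptyset)$,
\begin{align*}
\xi(q)&=\sum_{S\ne\emptyset}\E\,\hat v(S)^2\,q^{|S|},\\
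\zeta(q_1,q_2,q_3)&=\sum_{I,J,L\ \rm disjoint}
\E\big[\hat v(I\cup J)\,\hat v(I\cup L)\,\hat v(J\cup L)\big]\,
q_1^{|I|}q_2^{|J|}q_3^{|L|}.
\end{align*}
We assume that $v$ is not almost surely affine, so that $\xi$ has degree at
least two. The polynomial $\zeta$ is symmetric. It defines the quadratic
functional
\begin{equation}\label{B}
\cB(\gamma)=\iint_{0<q<r<1}\gamma(q)\gamma(r)\,
(\partial_1\partial_3\zeta)(q,q,r)\,dq\,dr .
\end{equation}
As in \cite{LP,CLP}, the temperature is measured in units of $\sqrt\alpha$:
\[
f_N(\alpha,T)=-\frac{T\sqrt\alpha}{N}\,\E\log\sum_\sigma
e^{-\cH(\sigma)/(T\sqrt\alpha)},\qquad
f_N(\alpha,0)=\frac1N\E\min_\sigma\cH(\sigma).
\]

\begin{theorem}\label{main}
For every such model and every $T_0<\infty$ there are $C,c>0$ such that, for
all $\alpha\ge1$ and $0\le T\le T_0$,
\[
\limsup_{N\to\infty}\big|f_N(\alpha,T)-\bar v\alpha+P(T)\sqrt\alpha
-\cB(\gamma_T)\big|\le C\alpha^{-c}.
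\]
If $\partial_1\partial_3\zeta\equiv0$, one can take $c=1/10$.
\end{theorem}

The theorem does not require $f_N$ to converge. For $K$-SAT one has
$\hat v(S)=2^{-K}(-1)^{|S|}$ and $\zeta=8^{-K}(1+q_1+q_2+q_3)^K$, which gives
(\ref{BK}). Since $\int\xi'\gamma_0=P(0)>0$ by Corollary \ref{zero}, $B_K$ is
positive, and Theorem \ref{ksat} follows. For the diluted $\pm J$ $K$-spin
model one has $v=x_1\cdots x_K$, $\xi=q^K$ and $\zeta=0$.

From now on $T_0\ge2$. The constants $C$, $c$, and those in $O(\cdot)$,
depend only on the model and on $T_0$ unless stated otherwise. The symbol
$o(1)$ refers to $N\to\infty$ with all other parameters fixed.

Subtracting $\hat v(\emptyset)$ from $v$ shifts $f_N$ by $\bar v\alpha$. It
does not change $\cB$, because a term of $\zeta$ containing
$\hat v(\emptyset)$ depends on at most one variable. We therefore assume
$\hat v(\emptyset)=0$. Averaging over the signs and then over the indices
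gives
\begin{equation}\label{mom}
\E V(\sigma)=0,\quad \E V(\sigma^1)V(\sigma^2)=\xi(R_{12}),\quad
\E V(\sigma^1)V(\sigma^2)V(\sigma^3)=\zeta(R_{12},R_{13},R_{23}).
\end{equation}

\subsection{Interpolation}

We use the interpolation of \cite{GT}. Put $t=\alpha^{-1/2}$. Let $\pi$ be a
finite measure on clauses, of mass $|\pi|$, with $\int V(\sigma)\,d\pi=0$ for
all $\sigma$. For $0\le s\le1$ define
\[
X_s[\pi]=-t\sum_{V\in\Pi}V+\sqrt{1-s}\;G .
\]
Here $\Pi$ is a Poisson process of intensity $s\alpha\pi$, and $G$ is an
independent centred Gaussian process with covariance
$\int V(\sigma^1)V(\sigma^2)\,d\pi$. Adding two measures $\pi$ corresponds to
adding independent processes.

\begin{lemma}\label{taylor}
Let $\beta t\le1$, let $\nu$ be a nonzero finite measure on the
configurations, and put $F(s)=T\,\E\log\int e^{\beta X_s[\pi]}d\nu$. Denote
by $\av\cdot$ the corresponding Gibbs average and by $\kappa_j(V)$ the
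cumulants of $V$ under it. Then
\begin{align}
F'(s)&=-\frac{t\beta^2}6\int\E\kappa_3(V)\,d\pi
+O\Big(t^2\beta^3\int\E\kappa_2(V)\,d\pi\Big),\label{der}\\
\E\av{X_s[\pi]}&=e^{O(\beta t)}\,\beta\int\E\kappa_2(V)\,d\pi.\label{ener}
\end{align}
Moreover $|F(s)-F(0)|\le Ct\beta^2|\pi|$ and
$0\le F(s)-T\log|\nu|\le C\beta|\pi|$.
\end{lemma}

\begin{proof}
Put $b=\beta t$. Differentiating the Poisson intensity and integrating by
parts in $G$, we get
\[
F'(s)=\alpha T\int\E\log\av{e^{-bV}}\,d\pi-\frac\beta2\int\E\kappa_2(V)\,d\pi.
\]
Tilting by $e^{-b'V}$, with $0\le b'\le b$, changes the variance of $V$ by a
factor $e^{O(b)}$. Since $V$ is bounded, its fourth cumulant is at most a
constant times its variance in absolute value. Hence
\[
\log\av{e^{-bV}}=-b\kappa_1+b^2\kappa_2/2-b^3\kappa_3/6+O(b^4\kappa_2).
\]
The first term integrates to zero and the second cancels the Gaussian
contribution. This gives (\ref{der}), and with it the bound on $F(s)-F(0)$.

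The Gaussian part of $\E\av{X_s}$ is $(1-s)\beta\int\E\kappa_2\,d\pi$. By the
Mecke formula the Poisson part is
\[
s\alpha t\int\E\Big[\av V-\frac{\av{Ve^{-bV}}}{\av{e^{-bV}}}\Big]d\pi
=e^{O(b)}s\beta\int\E\kappa_2\,d\pi .
\]
This proves (\ref{ener}). The last assertion follows from Jensen's
inequality, as $\E X_s=0$ and $\log\E e^{\beta X_s}\le C\beta^2|\pi|$.
\end{proof}

\subsection{Reduction to the overlap distribution}

Let $\pi_N$ be $N$ times the law of a clause on $N$ spins. The restriction of
$\pi_{N+1}$ to clauses that avoid the last spin is
$\pi_N^\circ=(N/(N+1))^{K-1}\pi_N$. We add the usual perturbation
\[
h_N=N^{1/3}\sum_{p\ge1}2^{-p}\omega_pg_p .
\]
The $g_p$ are independent centred Gaussian processes with covariances
$R_{12}^p$, and the $\omega_p$ are independent and uniform on $[1,2]$. Set
\[
F_N(s)=T\,\E\log\sum_\sigma e^{\beta X_s[\pi_N]+h_N},
\]
and define $F_N^\circ(s)$ in the same way with $\pi_N^\circ$. The
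perturbation changes these quantities by $o(N)$, and $F_N-F_N^\circ=o(N)$ by
Lemma \ref{taylor}.

In what follows $\av\cdot$ is the Gibbs average associated with
$F_N^\circ(s)$. For an independent random clause $V$ we put
\[
\bar\kappa_j=\E[\kappa_j(V)\mid\omega],\qquad
\gamma^{N,s}(q)=\beta\,\E\big[\av{1_{\{R_{12}\le q\}}}\mid\omega\big],
\quad 0\le q\le1 .
\]
Thus $\gamma^{N,s}$ is an element of $\cU_T$ that depends on $\omega$.

We use two known results.
\begin{enumerate}
\item[(A)] If the logarithm of the partition function fluctuates by
$O(\sqrt N)$, then $h_N$ enforces the Ghirlanda--Guerra identities
\cite[Section 3.2]{Book}. Namely, for $n\ge2$, $p\ge1$ and a bounded function
$f$ of the overlaps of $n$ replicas,
\[
\E\av{fR_{1,n+1}^p}-\frac1n\E\av f\,\E\av{R_{12}^p}
-\frac1n\sum_{l=2}^n\E\av{fR_{1l}^p}\longrightarrow0
\quad\text{in }L^1(d\omega),
\]
where the expectations are conditional on $\omega$.
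\item[(B)] A limiting overlap array that satisfies these identities is
nonnegative and ultrametric \cite{Ultra}. Its law is determined by the law
$\mu$ of $R_{12}$, and it is the limit of the overlap arrays of Ruelle
cascades whose overlap laws tend to $\mu$ \cite[Chapter 2]{Book}.
\end{enumerate}
The hypothesis of (A) holds here, for fixed $\alpha$ and $T$, by the Poisson
and Gaussian Poincar\'e inequalities.

\begin{lemma}\label{reduce}
Fix $\alpha$, $T$ and $s$ with $\beta t\le1$. As $N\to\infty$,
\begin{equation}\label{cum}
\beta\bar\kappa_2-\int_0^1\xi'\gamma^{N,s}\,dq\to0,\qquad
\beta^2\bar\kappa_3-6\cB(\gamma^{N,s})\to0\qquad\text{in }L^1(d\omega),
\end{equation}
and
\begin{equation}\label{cav}
F_{N+1}(s)-F_N(s)=\E\cP_T(\gamma^{N,s})+O(t\beta^2)+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Consider a bounded continuous functional of the law of the overlap array that
vanishes on the arrays described in (B). Evaluated on the array of
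$\av\cdot$, given $\omega$, it tends to zero in $L^1(d\omega)$. Otherwise (A)
would let us choose a subsequence, and values of $\omega$ along it, such that
the identities hold in the limit while the functional stays away from zero.
A further subsequence converges, which contradicts (B). So it suffices to
compute on the arrays of (B). Let $x(q)=\mu([0,q])$ and $\gamma=\beta x$.

By (\ref{mom}), $\bar\kappa_2=\xi(1)-\int\xi\,d\mu=\int\xi'x\,dq$. With
$g(q,r)=\zeta(q,q,r)$ we also have
\[
\bar\kappa_3=g(1,1)-3\int g(q,1)\,\mu(dq)+2\,\E\zeta(R_{12},R_{13},R_{23}).
\]
The identity with $n=2$ says that, off the diagonal, $(R_{12},R_{13})$ has
law $\frac12\mu\otimes\mu$. By ultrametricity, the triangles with overlaps
$q,q,r$, where $q<r$, then have total weight $\frac32\mu(dq)\mu(dr)$. Since
$R_{12}$ has law $\mu$, the equilateral triangles have weight
$[x(q)-\frac12x(q-)]\mu(dq)$. Put
$A(q)=\int_q^1x(r)\partial_rg(q,r)\,dr$, so that
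\[
\int_{r>q}g(q,r)\,\mu(dr)=g(q,1)-x(q)g(q,q)-A(q).
\]
Using $d(x^2)=[x(q)+x(q-)]\mu(dq)$ and integrating by parts, we obtain
\begin{align*}
\bar\kappa_3&=g(1,1)-\int g(q,q)\,d(x^2)-3\int A\,d\mu\\
&=\int_0^1x(q)^2\Big[\frac{d}{dq}g(q,q)-3\partial_rg(q,q)\Big]dq
+3\iint_{q<r}x(q)x(r)\,\partial_q\partial_rg(q,r)\,dq\,dr .
\end{align*}
By the symmetry of $\zeta$, the square bracket vanishes and
$\partial_q\partial_rg=2\partial_1\partial_3\zeta$. This proves (\ref{cum}).

For (\ref{cav}) we follow the cavity scheme of \cite{ASS}, in the form of
\cite[Section 3.5]{Book}. The covariances of $h_{N+1}$ and $h_N$ differ by
$O(N^{-1/3})$, so the first may be replaced by the second at a cost $o(1)$.
Write
\[
\pi_{N+1}=\pi_N^\circ+\pi^{(1)}+\pi^{(2)},\qquad
\pi_N=\pi_N^\circ+\pi^{(0)},
\]
where the index $N+1$ occurs once in the clauses of $\pi^{(1)}$ and at least
twice in those of $\pi^{(2)}$. The masses of $\pi^{(0)},\pi^{(1)},\pi^{(2)}$
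tend to $K-1$, $K$ and $0$. Denoting the last spin by $\rho$, we get from
Lemma \ref{taylor}
\[
F_{N+1}(s)-F_N(s)=T\,\E\log\Big\langle\sum_{\rho=\pm1}
e^{\beta X_s[\pi^{(1)}]}\Big\rangle
-T\,\E\log\big\langle e^{\beta X_s[\pi^{(0)}]}\big\rangle+o(1).
\]
Apply Lemma \ref{taylor} again, conditionally on the Gibbs measure. At a cost
$O(t\beta^2)$ it replaces the two displayed processes by Gaussian ones. Up to
$o(1)$, their covariances are
\[
\rho^1\rho^2\xi'(R_{12})+K\xi(R_{12})-R_{12}\xi'(R_{12})
\qquad\text{and}\qquad(K-1)\xi(R_{12}).
\]
The resulting expression is a bounded continuous functional of the law of the
overlap array \cite[Section 1.3]{Book}. On a cascade it is evaluated by the
usual recursion \cite[Section 3.1]{Book}. The field coupled to $\rho$
contributes $\cP_T(\gamma)+\frac12\int q\xi''\gamma$. An independent field
with covariance $k(R_{12})$, not coupled to $\rho$, adds
$\frac12\int k'\gamma$. Since $(K\xi-q\xi')'-(K-1)\xi'=-q\xi''$, the total is
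$\cP_T(\gamma)$. By continuity this holds on all the arrays of (B), and
(\ref{cav}) follows.
\end{proof}

\section{The Parisi solution at low temperature}\label{parisi}

\subsection{Stationarity conditions}

Fix $0<T\le T_0$ and write $\gamma_T(q)=\beta\mu([0,q])$. The Parisi equation
and the local field process are
\begin{gather*}
\partial_q\Phi=-\tfrac12\xi''(\Phi_{yy}+\gamma_T\Phi_y^2),\qquad
\Phi(1,y)=\phi_T(y),\\
dY_q=\xi''\gamma_T\Phi_y(q,Y_q)\,dq+dW_q,\qquad Y_0=W_0 .
\end{gather*}
We recall some standard facts \cite{ACprop,AC15,JT}. They hold for each
initial field, and we average them over $W_0$. The function $\Phi(q,\cdot)$
is even and strictly convex, and $\Phi_y$ has range $(-1,1)$. The
$y$-derivatives of $\Phi$ are bounded and continuous, and in the uniform norm
they depend continuously on the order parameter in $L^1$. Put
\[
m_q=\Phi_y(q,Y_q),\quad\chi_q=\Phi_{yy}(q,Y_q),\quad
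\Gamma(q)=\E m_q^2,\quad\lambda(q)=\E\chi_q .
\]
The control $a=m$ is optimal in (\ref{PF}), and
\begin{equation}\label{ito}
dm=\chi\,dW,\qquad d\chi=-\xi''\gamma_T\chi^2\,dq+\Phi_{yyy}\,dW,\qquad
\chi_1=\beta(1-m_1^2).
\end{equation}
In particular $\Gamma'=\xi''\E\chi^2$ and $\lambda'=-\gamma_T\Gamma'$. The
first variation of $\cP_T$ at its minimizer is
\begin{equation}\label{first}
\frac12\int_0^1\xi''(\gamma-\gamma_T)(\Gamma(q)-q)\,dq\ge0,
\qquad\gamma\in\cU_T .
\end{equation}

By (\ref{first}), $\mu$ is supported on the minimum points of
$q\mapsto\int_q^1\xi''(r)(\Gamma(r)-r)\,dr$. The point $1$ is not among them,
because $\Gamma(1)<1$. The point $0$ can be among them only if $\Gamma(0)=0$.
Hence, for $q\in\operatorname{supp}\mu$,
\begin{equation}\label{stat}
\Gamma(q)=q,\qquad\lambda(q)=\int_q^1\gamma_T\,dr,\qquad
\xi''(q)\,\E\chi_q^2\le1\quad\text{if }q>0 .
\end{equation}
The second relation follows from the first on integrating by parts in
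$\lambda(q)=\beta(1-\Gamma(1))+\int_q^1\gamma_T\,d\Gamma$. The third is the
de Almeida--Thouless condition.

We also use the formula $d(\beta P)/d\beta=\int\xi'\gamma_T$ for the energy
\cite[Section 3.7]{Book}. As $0\le P'\le\log2$, it gives
\begin{equation}\label{sum}
P(T)-T\log2\le\int_0^1\xi'\gamma_T\,dq\le P(T).
\end{equation}
The energy is nondecreasing in $\beta$, and it is positive at $T_0$ because
$1\notin\operatorname{supp}\mu$. Every nondecreasing $\gamma\ge0$ satisfies
$\xi(1)\int\gamma\le\int\xi'\gamma\le\xi'(1)\int\gamma$. Since $\lambda$ is
constant below the support of $\mu$, we conclude that
\begin{equation}\label{mass}
c\le\lambda(0)=\int_0^1\gamma_T\,dq\le C .
\end{equation}

\subsection{Thermodynamic quantities}

The next proposition is an upper bound corresponding to the $T^2$ law for the
entropy, long known in the replica theory \cite{SD,CLP}. Its proof starts
from the factorization of the field distribution used by Lopatto \cite{Lop}
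and H.-B. Chen \cite{HBC} for the Sherrington--Kirkpatrick model. For that
model Chen derived from it that $1-\max\operatorname{supp}\mu$ has order
$T^2$.

\begin{proposition}\label{lowT}
For $0<T\le T_0$ and $0\le q<1$,
\[
\gamma_T(q)\le\frac C{\sqrt{1-q}},\qquad 0\le P(T)-P(0)\le CT^3 .
\]
\end{proposition}

\begin{proof}
We first show that, for $q>0$,
\begin{equation}\label{rev}
\E\big[\chi_q(1-m_q^2)^{-1/4}\big]\le c_0\,\E\big[\chi_q(1-m_q^2)^{1/2}\big],
\qquad c_0=\int_0^1(1-m^2)^{-3/4}dm .
\end{equation}
We prove this with any $\gamma\in\cU_T$ in place of $\gamma_T$. By
approximation and Fatou's lemma, we may take $\gamma$ to be a step function.

Write the density of $Y_q$ as $p=e^{\gamma(q)\Phi(q,\cdot)}f$. Where $\gamma$
is constant, $f$ evolves by Gaussian convolution. At a jump of size $j$ it is
multiplied by $e^{-j\Phi}$. The initial law is a centred Gaussian, possibly
degenerate. Therefore $f$ is even and log-concave, and so it is nonincreasing
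for $y>0$.

Conditioning on $Y_q=y$ in (\ref{ito}), and using
$\gamma(q)\le\gamma(r)\le\beta$ for $r\ge q$, we find
\[
\Phi_{yy}(q,y)=\beta(1-\E_ym_1^2)+\int_q^1\gamma(r)\,d\,\E_ym_r^2
\ge\gamma(q)\big(1-\Phi_y(q,y)^2\big).
\]
Thus $e^{\gamma\Phi}(1-\Phi_y^2)^{1/2}$ is nonincreasing for $y>0$, and so is
$\tilde p=p\,(1-\Phi_y^2)^{1/2}$. In the variable $m=\Phi_y$, the two
expectations in (\ref{rev}) are $2\int_0^1\tilde p\,(1-m^2)^{-3/4}dm$ and
$2\int_0^1\tilde p\,dm$. Chebyshev's inequality for oppositely monotone
functions now gives (\ref{rev}).

At a point $q\ge1/2$ of the support, (\ref{stat}), (\ref{rev}) and the
Cauchy--Schwarz inequality give
\begin{equation}\label{chain}
(1-q)\gamma_T(q)\le\lambda(q)\le\E\big[\chi_q(1-m_q^2)^{-1/4}\big]
\le C\sqrt{1-q}.
\end{equation}
By (\ref{mass}), $\gamma_T(1/2)\le C$. Since $\gamma_T$ increases only on the
support, the first assertion follows.

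Let $\bar q=\max\operatorname{supp}\mu$. Then $\gamma_T(\bar q)=\beta$, so
$\sqrt{1-\bar q}\le CT$. Take $T$ small enough that $\bar q\ge1/2$. Let
$S(m)$ be the entropy of a spin with mean $m$. We have
$S(m)\le C(1-m^2)^{3/4}$ and $\chi_{\bar q}=\beta(1-m_{\bar q}^2)$. Hence
(\ref{chain}) gives
\[
\E S(m_{\bar q})\le CT\sqrt{1-\bar q}\le CT^2 .
\]

For $T'>T$ we use the trial function $\min(\gamma_T,1/T')\in\cU_{T'}$. On
$[0,\bar q)$ we have $\gamma_T<\beta$, so there it differs from $\gamma_T$ by
$o(T'-T)$ in $L^1$ as $T'\downarrow T$. On $[\bar q,1]$ the Parisi equation
is solved explicitly. This interval produces the boundary value $\phi_{T'}$
at $\bar q$ and the additive term $(2T')^{-1}\int_{\bar q}^1(1-q)\xi''\,dq$,
which decreases with $T'$. A variation $\delta\phi$ of the boundary value
changes the functional, to first order, by $\E\,\delta\phi(Y_{\bar q})$.
Finally $\partial_T\phi_T(y)=S(\tanh\beta y)$. Therefore
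$P'(T)\le\E S(m_{\bar q})\le CT^2$ for small $T$. Integrating, and using
$P'\le\log2$ for the other $T$, proves the second assertion.
\end{proof}

\subsection{Stability of the solution}

At low temperature the functional is nearly insensitive to mass of $\gamma$
placed very close to $q=1$. For this reason the following estimate needs a
condition on the energy as well.

\begin{proposition}\label{stable}
Let $0<T\le T_0$ and $0<\varepsilon\le1$. If $\gamma\in\cU_T$ satisfies
\[
\cP_T(\gamma)\le P(T)+\varepsilon,\qquad
\int_0^1\xi'\gamma\,dq\le P(T)+\varepsilon,
\]
then $\|\gamma-\gamma_T\|_1\le C\varepsilon^c$.
\end{proposition}

\begin{proof}
We test (\ref{PF}) with martingale controls, as in \cite{AMS,Mourrat}, and
choose for them time changes of $m$. The second hypothesis gives
$\int\gamma\le C$, hence $\gamma(q)\le C/(1-q)$. In particular we may assume
that $\varepsilon$ is small.

In the first three steps we use the clock $u=\xi'(q)\in[u_0,u_1]$, and primes
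denote derivatives in $u$. In this clock $W$ is a Brownian motion and
$\Gamma'=\E\chi^2$. Note that $u_1-u$ is comparable to $1-q$.

\emph{Step 1: bounds on $\Gamma'$.} Put $\delta=u_1-u$ and condition on
$Y_u=y$. Since $|m|\le1$, we have $\int_u^{u_1}\E_y\chi_w^2\,dw\le1$. For
$w>u$, (\ref{ito}) then gives $\chi_u\le\E_y\chi_w+\gamma_T(w)$. Averaging
over $w\in[u,u+\delta/2]$ and using Proposition \ref{lowT}, we get
$\chi_u\le C\delta^{-1/2}$. It follows that
$\lambda'=-\gamma_T\E\chi^2\ge-C\lambda/\delta$. With (\ref{mass}) this gives
$\lambda\ge c\,\delta^C$. As $\Gamma'\ge\lambda^2$,
\begin{equation}\label{Gb}
c\,(u_1-u)^C\le\Gamma'(u)\le\frac C{u_1-u}.
\end{equation}

\emph{Step 2: time change.} For $|z|\le1$ we have $\phi_T(y)\ge zy+TS(z)$,
with equality at $z=\tanh\beta y$. Hence every martingale $a$ with $|a|\le1$
satisfies
\begin{equation}\label{mart}
\cP_T(\gamma)\ge\E\big[a_{u_1}W_{u_1}+TS(a_{u_1})\big]
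+\frac12\int\gamma\,\big(\E a_u^2-q(u)\big)\,du .
\end{equation}
Equality holds for $\gamma=\gamma_T$ and $a=m$.

Let $\eta$ be Lipschitz, with $|\eta'|\le1/2$ and $\eta(u_0)=\eta(u_1)=0$.
Define
\[
\tilde m_{u+\eta(u)}=m_u,\qquad
\tilde W_{u+\eta(u)}=W_{u_0}+\int_{u_0}^u\sqrt{1+\eta'}\,dW .
\]
Then $\tilde W$ has the law of $W$, and $\tilde m$ is a martingale in its
filtration, with the same final value as $m$. Put
$\Lambda(u)=\int_{u_0}^u\gamma$. Applying (\ref{mart}) to
$(\tilde m,\tilde W)$, we obtain
\begin{align*}
\cP_T(\gamma)-P(T)\ge{}&\frac12\int(\gamma-\gamma_T)(\Gamma-q)\,du
+\int\lambda\,\big(\sqrt{1+\eta'}-1\big)\,du\\
&-\frac12\int\big[\Lambda(u+\eta)-\Lambda(u)\big]\Gamma'\,du .
\end{align*}
The first term is nonnegative by (\ref{first}). In the second we use
$\sqrt{1+z}-1\ge(z-z^2)/2$, $\lambda\le C$ and
$\int\lambda\eta'=\int\gamma_T\Gamma'\eta$. The result is
\begin{equation}\label{key}
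\int\big[\gamma_T\,\eta-\Lambda(u+\eta)+\Lambda(u)\big]\Gamma'\,du
\le2\varepsilon+C\int\eta'^2\,du .
\end{equation}

\emph{Step 3: choice of $\eta$.} Let $\ell=\varepsilon^{1/8}$ and
$d=\varepsilon^{c_1}$, with $0<c_1\le1/8$ to be chosen. Put
$\Delta=\gamma_T-\gamma$ and $J=[u_0,u_1-2d]$. On $J$, the supremum of
$|\Delta|$ and the total variation of $\Delta$ are at most $C/d$. Let $g$ be
the convolution of $\Delta1_{[u_0+\ell,\,u_1-2d-\ell]}$ with the uniform
density on $[-\ell,\ell]$. It is supported in $J$, and
\[
|g|\le C/d,\qquad|g'|\le C/(d\ell),\qquad\int_J|g-\Delta|\,du\le C\ell/d .
\]
Take $\eta=\sqrt\varepsilon\,g$. For small $\varepsilon$ we have
$|\eta'|\le1/2$ and $h:=\sup|\eta|\le d$. Since $\gamma$ is monotone, and may
be extended by zero below $u_0$,
\[
\int\big|\Lambda(u+\eta)-\Lambda(u)-\gamma\eta\big|\,du
\le h\int_J[\gamma(u+h)-\gamma(u-h)]\,du\le Ch^2/d .
\]
Dividing (\ref{key}) by $\sqrt\varepsilon$ and using the upper bound in
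(\ref{Gb}), we get $\int\Delta g\,\Gamma'\le C\varepsilon^{1/4}d^{-4}$.
Replacing $g$ by $\Delta$ on $J$ costs at most $C\ell d^{-3}$. So
$\int_J\Delta^2\Gamma'\le C\varepsilon^{1/8}d^{-4}$, and the lower bound in
(\ref{Gb}) gives
\[
\int_J|\Delta|\,du\le C\varepsilon^{1/16}d^{-C}.
\]

\emph{Step 4: the ends of the interval.} We return to the variable $q$. The
interval $J$ becomes $[0,q_1]$, with $1-q_1\le Cd$. For $q\ge d$ we have
$\xi''(q)\ge cd^K$, and for $q\le d$ we have $|\Delta|\le C$. If $c_1$ is
small enough, it follows that
\[
\int_0^{q_1}|\Delta|\,dq\le Cd+C\varepsilon^{1/16}d^{-C}\le Cd .
\]
By Proposition \ref{lowT}, $\int_{q_1}^1\gamma_T\le C\sqrt d$. It remains to
bound $\int_{q_1}^1\gamma$. If $T\ge\sqrt d$, this integral is at most
$C\beta d\le C\sqrt d$. If $T<\sqrt d$, the second hypothesis and (\ref{sum})
give $\int\xi'\gamma\le\int\xi'\gamma_T+C\sqrt d$, and the two preceding
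bounds imply again $\int_{q_1}^1\gamma\le C\sqrt d$. In both cases
$\|\Delta\|_1\le C\sqrt d$.
\end{proof}

\begin{corollary}\label{zero}
The limit $\gamma_0=\lim_{T\downarrow0}\gamma_T$ exists in $L^1$, and
$\|\gamma_T-\gamma_0\|_1\le CT^c$ for $T\le T_0$. It minimizes $\cP_0$ among
nonnegative nondecreasing integrable functions, and
$\cP_0(\gamma_0)=P(0)=\int\xi'\gamma_0>0$.
\end{corollary}

\begin{proof}
For $T'<T$ we have $\gamma_T\in\cU_{T'}$ and $\phi_{T'}\le\phi_T$. So both
$\cP_{T'}(\gamma_T)$ and $\int\xi'\gamma_T$ are at most
$P(T)\le P(T')+CT^3$. Proposition \ref{stable} and (\ref{mass}) give
$\|\gamma_T-\gamma_{T'}\|_1\le CT^c$. The other assertions follow from
(\ref{sum}), (\ref{mass}), the bound $|\cP_T-\cP_0|\le T\log2$, and the
continuity of $\cP_0$ in $L^1$.
\end{proof}

\section{Free energy of the highly constrained problem}\label{proof}

We now prove Theorem \ref{main}. We may assume that $\alpha$ is large, since
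all its terms are bounded for bounded $\alpha\ge1$. Put
\[
p_N(T)=-t\,f_N(\alpha,T),\qquad\tau=t^{2/5}=\alpha^{-1/5}.
\]
We have to show that, for $0\le T\le T_0$,
\begin{equation}\label{goal}
p_N(T)=P(T)-t\,\cB(\gamma_T)+O(t^{1+c})+o(1).
\end{equation}

\subsection{Temperatures above $\tau$}

Let $\tau\le T\le T_0$. Then $\beta t\le t^{3/5}$ and $t\beta^2\le t^{1/5}$.
Also $p_N(T)=F_N(1)/N+o(1)$ and $F_N(0)/N=P(T)+o(1)$.

For every $\omega$, the mean energy in (\ref{ener}) is bounded by
\[
\E\max_\sigma X_s[\pi_N^\circ]\le\log\sum_\sigma\E e^{X_s[\pi_N^\circ]}\le CN.
\]
Hence $\beta\bar\kappa_2\le C$. By (\ref{cum}), $\|\gamma^{N,s}\|_1\le C$
outside a set of $\omega$ of measure $o(1)$. Such sets can be neglected,
because $\gamma^{N,s}\le\beta$ and $\beta$ is fixed as $N\to\infty$. We
integrate (\ref{der}) for $F_N^\circ$, using (\ref{cum}) and dominated
convergence. Since $t^2\beta^2\le t^{6/5}$, we obtain
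\begin{equation}\label{int}
\frac{F_N(s)}N=P(T)-t\int_0^s\E\cB(\gamma^{N,s'})\,ds'+O(t^{6/5})+o(1).
\end{equation}
In particular
\begin{equation}\label{rough}
F_N(s)/N=P(T)+O(t)+o(1).
\end{equation}

Next we check the two hypotheses of Proposition \ref{stable}. We have
$\E\max X_s[\pi_N^\circ]\le F_N(s)+o(N)$. So (\ref{ener}), (\ref{cum}) and
(\ref{rough}) give
\begin{equation}\label{hyp2}
\int_0^1\xi'\gamma^{N,s}\,dq\le P(T)+Ct^{3/5}
\end{equation}
outside a set of $\omega$ of measure $o(1)$.

The other hypothesis holds on average over the size. Put $\theta=t^{9/10}$,
and let $\mathrm{Av}_M$ denote the average over $M\le N<(1+\theta)M$. Sum
(\ref{cav}) over this window and use (\ref{rough}) at its two ends. As
$M\to\infty$,
\[
\mathrm{Av}_M\,\E\big[\cP_T(\gamma^{N,s})-P(T)\big]
\le C(t/\theta+t^{1/5})+o(1)\le Ct^{1/10}+o(1).
\]
The quantity in square brackets is nonnegative. Apply Proposition
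\ref{stable} with $\varepsilon$ equal to this quantity plus $Ct^{3/5}$. If
$\varepsilon>1$, its conclusion follows directly from (\ref{hyp2}). Jensen's
inequality then yields
\[
\mathrm{Av}_M\,\E\|\gamma^{N,s}-\gamma_T\|_1\le Ct^c+o(1)
\qquad\text{for each }s .
\]
The functional $\cB$ is Lipschitz on bounded subsets of $L^1$. Writing
$D_N=F_N(1)/N-P(T)$, we deduce from (\ref{int}) that
\begin{equation}\label{avg}
\mathrm{Av}_M\,D_N=-t\,\cB(\gamma_T)+O(t^{1+c})+o(1).
\end{equation}

It remains to remove the average. As $\cP_T\ge P(T)$ on $\cU_T$,
(\ref{cav}) gives
\[
(N+1)D_{N+1}-ND_N\ge-Ct^{1/5}-o(1).
\]
Together with (\ref{rough}), this shows that for $N\le N'\le(1+\theta)N+1$,
\[
D_{N'}\ge D_N-C\theta t^{1/5}-o(1)=D_N-Ct^{11/10}-o(1).
\]
Up to this error, $D_M$ is at most the average over the window that starts at
$M$, and at least the average over the window that ends at $M$. Thus
(\ref{avg}) proves (\ref{goal}) for $T\ge\tau$.

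\subsection{Temperatures below $\tau$}

The function $p_N$ is convex and nondecreasing on $[0,\infty)$. For
$0\le T\le\tau$ we therefore have
\[
0\le p_N(\tau)-p_N(T)\le p_N(2\tau)-p_N(\tau).
\]
We already know (\ref{goal}) at $\tau$ and at $2\tau$. On $[0,2\tau]$ the
function $P$ varies by $O(\tau^3)=O(t^{6/5})$, by Proposition \ref{lowT}, and
$\cB(\gamma_T)$ varies by $O(\tau^c)$, by Corollary \ref{zero}. So the right
side is $O(t^{1+c})+o(1)$, and (\ref{goal}) holds down to $T=0$.

If $\partial_1\partial_3\zeta\equiv0$, then $\cB\equiv0$, and (\ref{int}) is
already (\ref{goal}) with error $O(t^{6/5})$. The convexity argument keeps
this error. Division by $t$ gives $O(\alpha^{-1/10})$. This completes the
proof of Theorem \ref{main}. \qed

\medskip
The exponent $3$ in Proposition \ref{lowT} is what makes this step possible.
With a thermal correction of order $T^2$, the total error $t^2/T^2+T^2$ would
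be at least $2t$ at every temperature, which is the order of the term being
computed.

\section{Ground state of the highly constrained 3-SAT problem}\label{three}

For $K=3$, Corollary \ref{zero} and (\ref{BK}) read
\[
P_3=\frac3{64}\int_0^1\gamma_0(q)(1+q)^2\,dq,\qquad
B_3=\frac3{256}\iint_{q<r}\gamma_0(q)\gamma_0(r)(1+2q+r)\,dq\,dr .
\]
The monotonicity of $\gamma_0$ is enough to locate $B_3$ within a factor
smaller than two.

\begin{corollary}\label{bounds}
One has $\frac23P_3^2\le B_3\le\frac87P_3^2$.
\end{corollary}

\begin{proof}
Let $q\le r$ be the ordered values of two independent points with density
proportional to $\gamma_0(q)(1+q)^2$. The formulae above give
\[
\frac{B_3}{P_3^2}=\frac83\,\E\,w(q,r),\qquad
w(q,r)=\frac{1+2q+r}{(1+q)^2(1+r)^2}.
\]
The function $w$ is nonincreasing in both variables, so $w\ge w(1,1)=1/4$.
Since $\gamma_0$ is nondecreasing, the law of each point stochastically
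dominates the law obtained with constant $\gamma_0$. For the latter,
$\E w=(7/6)/(49/18)=3/7$.
\end{proof}

We can now return to the extrapolation of \cite{CLP}. The first two terms of
the expansion vanish at $\alpha_0=64P_3^2$. The largest zero of the first
three terms is
\[
\alpha_1=\frac{\alpha_0}4\Big(1+\sqrt{1-B_3/(2P_3^2)}\Big)^2,
\]
and Corollary \ref{bounds} gives $0.684\,\alpha_0<\alpha_1<0.825\,\alpha_0$.
If one inserts the numerical value $\alpha_0=7.10969$ of \cite{CLP}, which is
not a rigorous input, one finds
\[
0.074<B_3<0.127,\qquad4.86<\alpha_1<5.87 .
\]
The correction thus moves the estimate towards $\alpha_c\simeq4.27$. We
stress that $\alpha_1$ is the zero of a truncated expansion, and Theorem
\ref{ksat} does not make it a bound on $\alpha_c$.

The constant also has a direct meaning. Replacing $v$ by $-v$ preserves $\xi$
and changes the sign of $\zeta$. By Theorem \ref{main}, the \emph{largest}
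number of violated clauses per variable is therefore
$2^{-K}\alpha+P_K\sqrt\alpha+B_K+O(\alpha^{-c})$. So $B_K$ is the limiting
displacement of the midpoint of the range of $\cH/N$ from its mean. In
particular, two problems with the same Gaussian limit can differ at order
one.

\section{Conclusions}

We have proved a three-term expansion of the ground state energy of random
$K$-SAT at large clause density, for every $K\ge2$. The third term is a
positive constant. It is computed from the same order parameter that gives
the $\sqrt\alpha$ term, so no new variational problem has to be solved. This
settles the order and the sign of the first correction left open in
\cite{CLP}.

The same formula, with the kernel (\ref{B}), holds for independent clauses
with bounded non-affine costs and random signs, uniformly for bounded reduced
temperature. For the $\pm J$ spin glass with Poisson connectivity of mean
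$z$, the relative correction to the Parisi ground state energy is
$O(z^{-3/5})$. The $1/\sqrt z$ term found with finitely many RSB steps is
therefore absent. No assumption on the support of the Parisi measure was
needed.

The exponents in the remainders are presumably not optimal. We expect the
next term to be of order $\alpha^{-1/2}$. It involves the overlap of four
replicas, which the Ghirlanda--Guerra identities do not determine, and we
have not computed it.

\end{document}
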